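# HYBRID PATH-BRIDGE INEQUALITIES FOR THE MIXED GENERAL ROUTING POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract**

Corberán, Romero & Sanchis gave sufficient conditions for the Path-Bridge and Path-Bridge$_{02}$ inequalities to induce facets of the Mixed General Routing polyhedron. We show that both families belong to a larger one, in which the type of each path is chosen independently. For configurations with strongly connected node sets and two-way paths, we determine exactly which of these hybrid inequalities induce facets when no arc joins two different paths. When such arcs exist, sequential lifting preserves the facets. We also prove a completeness result. If the graph is series-parallel and shrinking its required components gives a cactus, then the hybrid, trivial, connectivity and balanced-set inequalities describe the whole polyhedron.

**Key Words:** Polyhedral Combinatorics, Facets, Arc Routing, General Routing Problem, Path-Bridge Inequalities, Series-Parallel Graphs.

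## 1 Introduction

A vehicle serving a street network usually meets both one-way and two-way streets, so its route is best described on a mixed graph. The *Mixed General Routing Problem* (MGRP) asks for a cheapest closed walk that visits prescribed vertices and traverses prescribed links (edges or arcs) of such a graph. Its special cases include the Mixed Chinese Postman Problem, the Directed Rural Postman Problem and the Graphical Asymmetric TSP.

The MGRP polyhedron was introduced by Corberán, Romero & Sanchis (2003), cited below as CRS. Their principal facets come from two families. The Path-Bridge (PB) inequalities extend those of Letchford (1997), which in turn extend the path inequalities of Cornuéjols, Fonlupt & Naddef (1985). The PB$_{02}$ inequalities have asymmetric coefficients. Both are defined on $P$ paths joining two node sets $A$ and $Z$. In the first family every path is *standard*, and in the second every path has a preferred direction.

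Later work added Honeycomb inequalities (Corberán, Mejía & Sanchis, 2005), Zigzag inequalities and the extension to windy graphs (Corberán, Plana & Sanchis, 2006, 2008). Zaragoza Martínez (2005) proved that odd-cut constraints complete the linear description of the Windy Postman Problem on series-parallel graphs. In that problem every edge is required, so connectivity plays no part. To our knowledge, these papers neither combine the two kinds of path nor give a complete description that involves PB inequalities. Ávila et al. (2015) treat the directed problem and, as we recall, include PB inequalities and an asymmetric two-path variant. We have not been able to compare coefficients, so our directed facets with standard paths only, or with two paths, may overlap with theirs.

Here we allow both kinds of path in one inequality. Suppose that $A$ and $Z$ are joined by $\epsilon$ edges, $\alpha$ required arcs from $A$ to $Z$ and $\beta$ required arcs from $Z$ to $A$. Let $P_0$ be the number of standard paths. Let $\Delta$ be $\alpha-\beta$, plus the number of paths preferring the direction from $A$ to $Z$, minus the number preferring the opposite one. Under the connectivity assumptions of CRS, the facet conditions compare as follows.

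| Paths | CRS (Theorems 9, 10, 11, 13) | Theorem 3 below |
|---|---|---|
| all standard, $P$ odd | $\lvert\Delta\rvert\le\epsilon$ | $\lvert\Delta\rvert\le\epsilon+P-1$ |
| all standard, $P$ even | $\lvert\Delta\rvert\le\epsilon-1$ | $\lvert\Delta\rvert\le\epsilon+P-1$ |
| none standard | $\lvert\Delta\rvert\le\epsilon-1$ | $\lvert\Delta\rvert\le\epsilon-1$ |
| both kinds | not considered | $\lvert\Delta\rvert\le\epsilon+P_0-1$ |

The last column has one explicit exception, and it assumes that arcs joining different paths are lifted sequentially. When there are no such arcs, the condition is also necessary. For standard paths, the closed-form coefficients of CRS give a facet whenever $|\Delta|\le\epsilon+P-3$ (Theorem 4).

We then show that the enlarged family completes the description of the polyhedron on series-parallel graphs whose required components form a cactus (Theorem 5). This class contains every skeleton of a PB configuration with a required link between $A$ and $Z$.

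Section 2 fixes the notation and Section 3 contains a lifting lemma and a rounding theorem. Section 4 studies the hybrid inequalities and Section 5 gives the complete description. Other routing problems are discussed in Section 6.

## 2 Problem definition and notation

Let $G=(V,E,\mathcal A)$ be a strongly connected mixed graph, possibly with parallel links. We use the simplified form of CRS, in which all vertices and edges are required, while an arc may be required or not. The *R-sets* are the vertex sets of the connected components formed by $V$ and the required links.

For $S\subset V$, we write $\delta(S)$ for the links with exactly one end in $S$. Among them, $E(S)$ are the edges, $\mathcal A^+(S)$ the leaving arcs and $\mathcal A^-(S)$ the entering arcs. The links between $S$ and $S'$ form the set $(S:S')$, and $x(T)=\sum_{e\in T}x_e$.

A *tour* is the vector $X$ of link multiplicities of a closed walk that contains all vertices and all required links. An *oriented tour* also records the direction in which each copy of an edge is used. If $x^R$ is the incidence vector of the required links, then $x=X-x^R$ is a *semitour*. We keep this relation between $x$ and $X$ for fractional vectors too.

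The convex hull of the semitours is the polyhedron MGRP$(G)$. Its dimension is $|E\cup\mathcal A|-q+1$, where $q$ is the number of components of $(V,E)$ (CRS, Theorem 1). It satisfies the *trivial*, *connectivity* and *balanced-set* inequalities:

$$x_e\ge0\qquad\text{for every link } e,\tag{1}$$

$$x(\mathcal A^+(S))\ge1\qquad\text{for every union } S \text{ of R-sets},\ \emptyset\ne S\ne V,\tag{2}$$

$$X(\mathcal A^+(S))-X(\mathcal A^-(S))\le X(E(S))\qquad\text{for every } S\subset V.\tag{3}$$

A semitour, or its tour, is *tight* for an inequality if it satisfies it with equality. A graph is *series-parallel* if, ignoring directions, it has no $K_4$ minor. A *bond* is a minimal nonempty cut.

## 3 Basic Properties

We first record the usual sequential lifting argument in the form we need.

**Lemma 1** *Let $a$ be a non-required arc such that $G-a$ is strongly connected, and let $cx\ge c_0$ induce a facet of MGRP$(G-a)$. There is a least $c_a$ for which $cx+c_ax_a\ge c_0$ is valid for MGRP$(G)$, and this inequality induces a facet.*

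**Proof:** By Dickson's lemma there are finitely many minimal oriented tours. Every oriented tour is a minimal one plus directed cycles, and adding a directed cycle to a tour gives a tour. Validity therefore amounts to finitely many conditions: the minimal tours satisfy the inequality, and the directed cycles have nonnegative length.

The conditions not involving $a$ hold by assumption. The others are lower bounds on $c_a$, and there is at least one because $a$ lies on a cycle. At the least feasible $c_a$ one of them is an equality. This gives a tight semitour using $a$, either directly or by adding the cycle to a tight semitour of $G-a$. So the face gains a dimension and remains proper, while the polyhedron gains exactly one dimension. ♦

The remaining results of this section are used only in Section 5. We call a random integer *narrow* if its values lie among three consecutive integers. Its *parameters* are its mean $f$ and its probability $\pi$ of being odd.

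**Lemma 2** *For every $f\in\mathbb R$ and $\pi\in[0,1]$ there is exactly one narrow law with parameters $(f,\pi)$. If $F$ has this law, then*

$$\mu:=\mathbb E|F|=\max\{|f|,\pi\},\qquad z:=\Pr(F=0)=\max\Big\{0,\,1-\frac{\pi+\mu}{2}\Big\}.\tag{4}$$

*Moreover, $F\ge0$ if $f\ge\pi$, and $F\ge1$ if $f\ge2-\pi$.*

**Proof:** For a law on $\{m-1,m,m+1\}$, the value $\pi$ determines the probability of $m$, and then $f$ determines the other two probabilities. Such a law exists exactly when $|f-m|\le\pi$ for even $m$, or $|f-m|\le1-\pi$ for odd $m$. These intervals cover the line and overlap only at endpoints, where the laws coincide. For $f\ge0$, the assertions follow by inspecting the ranges $f\le\pi$ ($m=0$), $\pi\le f\le2-\pi$ ($m=1$) and $f\ge2-\pi$ ($m\ge2$). The case $f<0$ is symmetric. ♦

**Lemma 3** *Let $f_1,f_2\in\mathbb R$, $\pi_1,\pi_2\in[0,1]$ and $|\pi_1-\pi_2|\le\pi\le\min\{\pi_1+\pi_2,\,2-\pi_1-\pi_2\}$. There are random integers $F_1,F_2$ such that $F_1$, $F_2$ and $F_1+F_2$ are narrow, with parameters $(f_1,\pi_1)$, $(f_2,\pi_2)$ and $(f_1+f_2,\pi)$.*

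**Proof:** The hypothesis says that there are two random bits with means $\pi_1,\pi_2$ that differ with probability $\pi$. Adding bounded random even integers to them gives $F_1,F_2$ with the required means and parities. Put $F_3=-F_1-F_2$ and fix a box containing the support of $(F_1,F_2,F_3)$. Consider the laws on the integer points of this box that have coordinate sum zero and the required means and parities. They form a nonempty compact set, and we choose one minimizing $\mathbb E(F_1^2+F_2^2+F_3^2)$.

If $F_i$ is not narrow, two support points satisfy $\xi_i-\xi'_i\ge3$. Both have coordinate sum zero, so $\xi'_j-\xi_j\ge2$ for some $j$. Let $t$ have entry $2$ at $i$, entry $-2$ at $j$ and third entry $0$. Move the same small mass from $\xi$ to $\xi-t$ and from $\xi'$ to $\xi'+t$. The new points lie in the box, and the means and parities are unchanged. The objective changes by a positive multiple of $16-4(\xi_i-\xi'_i)-4(\xi'_j-\xi_j)<0$, a contradiction. ♦

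The hypothesis of the next theorem is an interval form of the inequalities that describe even subgraphs (Edmonds & Johnson, 1973; Barahona & Grötschel, 1986).

**Theorem 1** *Let $\Gamma$ be a series-parallel multigraph with a reference orientation, and let $f$ be a real circulation on it. Let each edge have a nonempty interval $[l_e,u_e]\subseteq[0,1]$, and suppose that*

$$\sum_{e\in T}(1-l_e)+\sum_{e\in D\setminus T}u_e\ge1\tag{5}$$

*for every bond $D$ and every $T\subseteq D$ of odd size. Then there is a random integer circulation $F$ such that every $F_e$ is narrow, has mean $f_e$, and is odd with a probability in $[l_e,u_e]$.*

**Proof:** Every cut is a disjoint union of bonds, so (5) holds for all cuts. We use induction on the number of edges, reversing reference directions when convenient. If $\Gamma$ has an edge, then it has a loop, two parallel edges, or a vertex of degree one or two (Duffin, 1965).

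(a) A loop is deleted and sampled independently by Lemma 2.

(b) An edge $e$ at a vertex of degree one has $f_e=0$, and $l_e=0$ by (5). Delete it and put $F_e=0$.

(c) Let $e_1,e_2$ meet at a vertex of degree two, directed so that their flows agree. Condition (5) for the cut $\{e_1,e_2\}$ says that their intervals intersect. Contract $e_2$ and give $e_1$ the intersection. A cut of the new graph that contains $e_1$ is a cut of $\Gamma$, and remains one when $e_1$ is replaced by $e_2$. Hence (5) is preserved. Apply induction and put $F_{e_2}=F_{e_1}$.

(d) Let $e_1,e_2$ be parallel and equally directed. Replace them by one edge $e$ with flow $f_1+f_2$ and with

$$l=\max\{0,\,l_1-u_2,\,l_2-u_1\},\qquad u=\min\{1,\,u_1+u_2,\,2-l_1-l_2\}.$$

Each of $1-l$ and $u$ equals either $1$ or the contribution of $e_1,e_2$ to (5) for a choice of $T\cap\{e_1,e_2\}$ of the appropriate parity. So (5) is preserved.

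As $\pi_1,\pi_2$ range over their intervals, the values $\pi$ allowed by Lemma 3 form a nonempty convex set. Its minimum is $l$ and its maximum is $u$. Induction gives a narrow $F_e$ with some $\pi\in[l,u]$, and Lemma 3 gives a corresponding pair $(F_1,F_2)$. By Lemma 2, $F_1+F_2$ and $F_e$ have the same law. It remains to sample $(F_1,F_2)$ conditionally on its sum being $F_e$. ♦

## 4 Hybrid Path-Bridge inequalities

A *hybrid configuration* is a partition of $V$ into nonempty *blocks* $A$, $Z$ and $M^i_j$ ($1\le i\le P$, $1\le j\le n_i$), together with a *type* $\tau_i\in\{0,1,-1\}$ for each path $i$. We allow $P=0$ and require that:

- $n_i\ge2$ if $\tau_i=0$ (a *standard* path), and $n_i\ge1$ otherwise;
- every required link lies inside a block or in the *bridge* $(A:Z)$;
- $P+B$ is odd, where $B=\alpha+\beta+\epsilon$ is the number of required links in the bridge.

Put $M^i_0=A$ and $M^i_{n_i+1}=Z$. An arc outside the bridge that joins two different blocks of $M^i_0,\dots,M^i_{n_i+1}$ is an *arc of path $i$*. The remaining arcs between blocks are the *crossing arcs*, and $G_0$ denotes $G$ without them.

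The configuration is *full* if $P\ge1$, $P+B\ge3$, every block induces a strongly connected subgraph, and consecutive blocks of every path are joined by arcs in both directions. These are the standing assumptions of CRS. We do not consider the degenerate variants with $A$ or $Z$ empty.

Path $i$ has *steps* $j=0,\dots,n_i$. An arc of the path between $M^i_s$ and $M^i_t$, $s<t$, *passes* the steps $s,\dots,t-1$. Let $a^i_j$ and $b^i_j$ be the sums of $x$ over the arcs that pass step $j$ towards $Z$ and towards $A$, respectively. Put

$$y^i_j=a^i_j+b^i_j,\qquad Y_i=\sum_{j=0}^{n_i}y^i_j,\qquad f_i=a^i_0-b^i_0,$$

$$L_i(x)=\frac{Y_i-(n_i+1)}{n_i-1}\ \ \text{ if }\tau_i=0,\qquad L_i(x)=\frac{Y_i-\tau_if_i}{n_i}-1\ \ \text{ if }\tau_i=\pm1.\tag{6}$$

The *hybrid PB inequality* on $G_0$ is

$$\Phi(x):=x(A:Z)+\sum_{i=1}^P L_i(x)\ge1.\tag{7}$$

If every path is standard, this is the PB inequality of CRS on $G_0$. If none is, it is their PB$_{02}$ inequality, the types $1$ and $-1$ being their $\mathcal{AZ}$ and $\mathcal{ZA}$. For $P=0$ it is an R-odd cut inequality.

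In a semitour of $G_0$, we call path $i$

- *simple* if $y^i_j=1$ for all $j$ and, when $\tau_i\ne0$, also $f_i=\tau_i$;
- *broken* if $f_i=0$, one $y^i_j$ is $0$ and the others are $2$;
- *doubled* if $\tau_i\ne0$, $f_i=2\tau_i$ and $y^i_j=2$ for all $j$.

A *defect* is a broken path, a doubled path or one unit of $x$ on a bridge link.

**Theorem 2** *If there are no crossing arcs, then (7) is valid for MGRP$(G)$. A semitour is tight exactly when it has one defect and all its paths, other than a defective one, are simple.*

**Proof:** Balance at the inner blocks of path $i$ gives $a^i_j-b^i_j=f_i$ for all $j$. By connectivity, at most one $y^i_j$ vanishes. Hence $Y_i\ge(n_i+1)|f_i|$, and $Y_i\ge2n_i$ when $f_i=0$. Substituting in (6) shows that:

- $L_i\ge0$, with equality exactly for a simple path;
- if $f_i$ is even then $L_i\ge1$, with equality exactly for a broken or doubled path.

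A tour crosses $\delta(A)$ an even number of times, so $B+x(A:Z)+\sum_if_i$ is even. Since $P+B$ is odd, either $x(A:Z)\ge1$ or some $f_i$ is even. Both assertions follow. ♦

The standard paths and the edges of the bridge will be called *free elements*, because a tight tour may traverse them in either direction. Put

$$N=\epsilon+P_0,\qquad \Delta=\alpha-\beta+\sum_i\tau_i .$$

Then $N+\Delta\equiv P+B\equiv1\pmod 2$. A configuration is *exceptional* if $\epsilon=0$, $P_0=P\ge2$, $|\Delta|=P-1$, and all arcs of the bridge, required or not, have the same direction.

**Theorem 3** *For a full hybrid configuration, inequality (7) is facet-inducing for MGRP$(G_0)$ if and only if the configuration is not exceptional and*

$$|\Delta|\le N-1.\tag{8}$$

*In that case, lifting the crossing arcs sequentially, in any order, gives a facet-inducing inequality for MGRP$(G)$.*

**Proof:** The last sentence follows from Lemma 1. Exchanging $A$ and $Z$ changes the signs of the $\tau_i$, the $f_i$ and $\Delta$, and leaves $\Phi$ unchanged on semitours of $G_0$. So we assume $\Delta\ge0$.

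Let $W^i_j$ be a closed walk that passes step $j$ of path $i$ once in each direction and otherwise stays inside the two adjacent blocks. Adding it to a tour increases $\Phi$ by a positive amount that does not depend on $j$. In particular, the face defined by (7) is proper.

*The conditions are sufficient:* Since the blocks are strongly connected, a tour can be specified by its traversals of links between blocks. These need only be balanced at each block, connect the blocks and include the required bridge links. With one defect and all other paths simple, connectivity holds because $B\ge1$ or $P\ge3$. It therefore suffices to make the net flow from $A$ to $Z$ zero.

Let $k=(N-1-\Delta)/2$, an integer with $0\le 2k\le N-1$. A non-defective free element is *positive* if it is traversed from $A$ to $Z$. Each of the following patterns has net flow zero and gives a tight tour, whichever free elements are chosen to be positive.

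- (T0) The defect is a free element with net flow zero, that is, a broken standard path or an edge used once in each direction. Exactly $k$ of the others are positive.
- (T1) The defect is a bridge arc from $A$ to $Z$, a doubled path of type $1$ or a broken path of type $-1$. Exactly $k$ free elements are positive.
- (T2) The defect is a bridge arc from $Z$ to $A$, a broken path of type $1$ or a doubled path of type $-1$. Exactly $k+1$ free elements are positive.
- (T3) The defect is an edge used twice from $Z$ to $A$. Exactly $k+1$ of the other free elements are positive. This requires $k+2\le N$.

In particular, each path can be broken, at any of its steps, in a tight tour.

Suppose that $gx$ is constant on the face. We show that $gx=\gamma\Phi(x)+\text{const}$ on all semitours, for some $\gamma$. This proves that the face is a facet.

Regard $g$ as a length function on oriented tours, with a length for each direction of an edge. Adding differences of a vertex potential to these lengths does not change the length of any closed walk. A closed walk inside a block can be added to a tight tour, so its length is zero. As each block is strongly connected, the lengths inside it are potential differences. We may therefore assume that they vanish.

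Next fix a path $i$ and, for each step $j$, one arc in each direction between the two consecutive blocks. Let their lengths be $g_j^+$ and $g_j^-$. Breaking the path at different steps shows that $g_j^++g_j^-$ does not depend on $j$.

Any arc of path $i$ misses at least one step. Break the path there, and substitute the arc for the fixed arcs that pass the same steps in the same direction. The arcs in the opposite direction keep the tour connected, and it remains tight. So the length of the arc is the sum of the lengths it replaces.

It follows that path $i$ contributes a linear combination of $Y_i$ and $f_i$ to the length. Let $f_e$ be the net flow from $A$ to $Z$ on a bridge edge $e$. Up to a constant, the length of every oriented tour is

$$\sum_{e\in(A:Z)}\kappa_ex_e+\sum_{e\in(A:Z)\cap E}\lambda_ef_e+\sum_i\big(\kappa_iL_i+\lambda_i(f_i-\tau_i)\big)\tag{9}$$

for suitable numbers $\kappa$ and $\lambda$. The total net flow from $A$ to $Z$ is zero. Hence we may subtract a common value from all the $\lambda$'s, adjusting the $\kappa$'s of the bridge arcs and the constant.

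We claim that $\lambda$ takes the same value on all free elements. This is trivial for $N=1$, so let $N\ge2$.

(a) If $k\ge1$, then $N\ge3$ and $k\le N-2$. Given two free elements, use (T0) with a third one as the defect, and exchange opposite directions on the two. Their $\lambda$'s are equal.

(b) If $k=0$ and a defect of kind (T2) exists, any free element can be the only positive one. Again all the $\lambda$'s are equal.

(c) If $k=0$ and the bridge contains an edge $e$, then (T3) shows that the other free elements have a common $\lambda$, which we make zero. Comparing (T3) with (T0), both with defect $e$, gives $\kappa_e-2\lambda_e=\kappa_e$. So $\lambda_e=0$.

If none of these cases applies, then $k=0$, $\epsilon=0$, all paths are standard and no bridge arc goes from $Z$ to $A$. This is the exceptional configuration, so the claim is proved.

We may now take $\lambda=0$ on the free elements. Let $\gamma$ be the value of (9) on the face. Pattern (T0) gives $\kappa=\gamma$ for every free element. Patterns (T1) and (T2) give $\kappa_e=\gamma$ for every bridge arc. For a non-standard path they give $\kappa_i+\lambda_i=\kappa_i-\lambda_i=\gamma$, so $\kappa_i=\gamma$ and $\lambda_i=0$. Thus (9) equals $\gamma\Phi$.

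*The conditions are necessary:* Suppose that the face is a facet. Then every affine function $\psi$ that is constant on it satisfies $\psi=\rho\,\Phi+\text{const}$ on all semitours, for some $\rho$.

Every path must be broken in some tight tour. Otherwise, for some $i$, the function $\psi=y^i_0-y^i_1$ vanishes on the face by Theorem 2. But $W^i_0$ and $W^i_1$ change $\Phi$ equally and change $\psi$ in opposite directions.

If (8) fails, then $\Delta\ge N+1$ by parity. The net flow of a tight tour is at least $\Delta-N-1$, and it must be zero. So every non-defective free element is negative and the defect is of kind (T2) or (T3). Since every path can be broken, all paths have type $1$. On the face, each path is then broken or simple with $f_i=\sigma$, where $\sigma=1$.

In the exceptional case, the defect is a broken path or an arc from $A$ to $Z$, and balance forces all other paths to be negative. The same conclusion therefore holds with $\sigma=-1$.

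In both cases $\psi=L_1+\sigma f_1$ equals $1$ on the face. If $P\ge2$, then $W^1_0$ gives $\rho=1$ and $W^2_0$ gives $\rho=0$, a contradiction.

If $P=1$, we are in the first case, so $\alpha\ge\beta+\epsilon$ and $2\alpha\ge B\ge2$. There is thus a bridge arc $e$ from $A$ to $Z$, and $\psi=x_e$ vanishes on the face. Now $W^1_0$ gives $\rho=0$, although a closed walk through $e$ changes $x_e$. ♦

For standard paths, CRS give the crossing coefficients explicitly. Put $h_i=1/(n_i-1)$. Give $A$ level $0$, $Z$ level $1$, and $M^i_j$ level $(j-1)h_i$ for $1\le j\le n_i$. Their PB inequality adds to the left side of (7) each crossing arc from path $i$ to path $r$, with coefficient $h_i+h_r+|\ell-\ell'|$, where $\ell$ and $\ell'$ are the levels of its tail and head. This inequality is valid for MGRP$(G)$ (CRS, Section 5; Letchford, 1997).

**Theorem 4** *For a full configuration with $P\ge2$ paths, all standard, the PB inequality is facet-inducing for MGRP$(G)$ if $|\alpha-\beta|\le\epsilon+P-3$. It is not facet-inducing if $|\alpha-\beta|\ge\epsilon+P+1$.*

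**Proof:** Under the first hypothesis Theorem 3 applies. It suffices to find, for each crossing arc, a tight tour that uses this arc and no other crossing arc. Together with validity, this shows that sequential lifting returns the stated coefficients.

Let the arc go from $M^i_j$ to $M^r_m$. By exchanging $A$ and $Z$ we may assume $\ell\ge\ell'$. Go from $A$ along path $i$ to $M^i_j$, take the arc, and follow path $r$ to $Z$. Add round trips on steps $j,\dots,n_i-1$ of path $i$ and on steps $1,\dots,m-1$ of path $r$. Then $L_i=1-\ell-h_i$ and $L_r=\ell'-h_r$, so these two terms and the crossing coefficient sum to $1$.

Traverse the other non-standard bridge links, namely the required arcs, once each. Traverse the other $N-2$ free elements once each, with total net flow $-\Delta-1$. This is possible because $|\Delta+1|\le N-2$ and the parities agree. The resulting tour is tight.

For the second assertion we use the handle-and-teeth form familiar from path inequalities. Let $U_t$ be the union of the blocks of level at most $t$, and let $M^i=M^i_1\cup\dots\cup M^i_{n_i}$. Comparing coefficients, the PB inequality reads

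$$\int_0^1X(\delta(U_t))\,dt+\sum_ih_iX(\delta(M^i))\ge B+P+1+2\sum_ih_i.$$

Every tour has $X(\delta(M^i))\ge2$. For $0<t<1$ it also has

$$X(\delta(U_t))\ge2\max\{\alpha,\beta\}=B-\epsilon+|\alpha-\beta|\ge B+P+1.$$

So $X(\delta(M^1))=2$ on the face. This function is changed by $W^1_0$ but not by $W^1_1$, while both walks change the left side equally. Hence the face is not a facet. ♦

**Note:** Theorems 3 and 4 contain Theorems 9, 10, 11 and 13 of CRS. By parity, the only value omitted in Theorem 4 is $|\alpha-\beta|=\epsilon+P-1$. There Theorem 3 still gives a facet, unless the configuration is exceptional, but its crossing coefficients may differ from the closed form.

Mixing the types gives inequalities that the two original families do not imply. Join two vertices $A,Z$ by one required edge $e$ and by two paths $A,v_1,v_2,Z$ and $A,w,Z$, each made of pairs of opposite non-required arcs. Make the first path standard and give the second type $1$. Then $N=2$ and $\Delta=1$, so (7) induces a facet.

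Let $x^*$ be $1/2$ on $e$ and on the six arcs of the first path, $1$ on $(A,w)$ and $(w,Z)$, and $0$ elsewhere. Then $\Phi(x^*)=1/2$, although $x^*$ satisfies (1)–(3) and the R-odd cut inequalities. Every full configuration of this graph has $e$ as its bridge, one path through $w$ and one through $v_1$ or $v_2$. The path through $w$ cannot be standard, so there is no PB inequality. In any PB$_{02}$ inequality, both $e$ and the other path contribute at least $1/2$ at $x^*$, and the path through $w$ contributes at least $0$. So $x^*$ satisfies all of them.

## 5 A complete description

A *connector* is the nonempty set of all arcs, in either direction, between two given vertices that lie in different R-sets. Let $H$ have one node for each R-set and one edge for each connector. We call $G$ an *R-cactus* if every edge of $H$ lies on at most one cycle, cycles of length two included. The connectors of a cycle of $H$ form a *ring*, and the other connectors are *cut connectors*.

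**Theorem 5** *Let $G$ be a series-parallel R-cactus. Then MGRP$(G)$ is the set of vectors satisfying (1), (2), (3) and the inequalities (7) of all hybrid configurations without crossing arcs, full or not.*

**Proof:** These inequalities are valid by Theorem 2. Let $x$ satisfy them. We construct a random tour with finitely many values and mean $X=x+x^R$.

*(a) A circulation.* By the circulation theorem of Hoffman (1960), inequalities (3) are exactly the conditions for a real circulation to exist with value $X_e$ on each arc and a value in $[-X_e,X_e]$ on each edge. Merge each connector into a single edge. We obtain a circulation $f$ on a series-parallel multigraph $\Gamma$. Arcs inside R-sets keep their directions, and each ring is oriented cyclically.

Any two connectors of a ring form a cut of $\Gamma$. So every circulation is constant on each ring, and it is zero on cut connectors. Let $y_j$ be the sum of $x$ over connector $j$. By (1) and (2), $y_j\ge|f_j|$, two connectors of one ring satisfy $y_j+y_k\ge2$, and a cut connector satisfies $y_j\ge2$.

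*(b) The intervals.* Consider a ring $C$ with flow $f$. Let $\eta_C=\min_{j\in C}y_j$, and let $\omega_C$ be the least of the numbers

$$\frac{y(J)-|J|}{|J|-2}\quad(J\subseteq C,\ |J|\ge3),\qquad\frac{y(J)-|f|}{|J|-1}-1\quad(J\subseteq C,\ |J|\ge2).\tag{10}$$

Using the bounds in (a), a number $\pi\in[0,1]$ satisfies $1-\omega_C\le\pi\le\eta_C$ if and only if

$$y(J)\ge\max\{|f|,\pi\}+(|J|-1)(2-\pi)\qquad\text{for all nonempty }J\subseteq C.\tag{11}$$

The value $\pi=\min\{1,\eta_C\}$ satisfies (11). This is clear when $\eta_C\ge1$. Otherwise one connector has $y_j=\eta_C\ge|f|$ and all the others have $y_j\ge2-\eta_C$. Hence all the following intervals are nonempty.

| Edge of $\Gamma$ | $[l_e,u_e]$ |
|---|---|
| required link | $[\max\{0,1-x_e\},\,1]$ |
| non-required arc inside an R-set | $[0,\,\min\{1,x_e\}]$ |
| connector of a ring $C$ | $[\max\{0,1-\omega_C\},\,\min\{1,\eta_C\}]$ |
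| cut connector | $[0,0]$ |

*(c) Condition (5) holds.* Let $D=\delta(U)$ be a bond of $\Gamma$ and let $T\subseteq D$ have odd size. If $D$ contains a cut connector, it consists of that connector and (5) is immediate. If it contains two connectors of a ring, it consists of those two, and (5) follows from $l_e\le u_e$.

Assume that neither happens, and that no term of (5) equals $1$. Let $D_0$ be the set of links of $D$ inside R-sets. Then $T\cap D_0$ consists exactly of the required links of $D$, and the left side of (5) is

$$x(D_0)+\sum_{C\cap T\ne\emptyset}\omega_C+\sum_{C\cap(D\setminus T)\ne\emptyset}\eta_C.\tag{12}$$

We show that (12) equals $\Phi(x)$ for a configuration without crossing arcs.

Let a ring $C$ meet $D$ in the connector $e$. Since $H$ is a cactus, deleting $C$ splits $\Gamma$ into $|C|$ connected pieces arranged in a circle. Each piece is a union of R-sets, and every other ring lies within one piece. The only connector of $C$ in $\delta(U)$ is $e$. So in some piece $K_C$, the two vertices at which $C$ is attached lie on opposite sides of $U$.

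The edges of $D$ in $K_C$, together with $e$, form a cut. By minimality they are all of $D$. The remaining pieces are therefore not split by $U$, and they form a *chain* from $K_C\cap U$ to $K_C\setminus U$.

If another ring $C'$ meets $D$, it lies in $K_C$. The chain of $C$, together with the connectors of $C$, is connected, avoids $C'$ and contains $e$. Hence it lies in $K_{C'}$. Thus different chains are disjoint, and no chain contains an attachment vertex of another.

Start from $A=U$ and $Z=V\setminus U$, and reassign each chain as follows.

- If $e\notin T$, cut the chain at a connector attaining $\eta_C$. The pieces before it join $A$ and those after it join $Z$. This connector becomes part of the bridge.
- If $e\in T$, cut the chain at all connectors of a set $J$ attaining $\omega_C$. The first part, possibly empty, joins $A$, and the last joins $Z$. The $|J|-1$ parts between them become the blocks of a path. Make the path standard if $\omega_C$ is attained by the first expression in (10). Otherwise let its type be the sign of its flow from $A$ to $Z$, with either sign if that flow is zero. In both cases (6) gives $L_i(x)=\omega_C$.

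This configuration has no crossing arcs, and $P+B=|T|$ is odd. Its value $\Phi(x)$ is (12), so (5) follows from (7).

*(d) The tour.* Let $F$ be the random circulation given by Theorem 1. For each edge of $\Gamma$, let $\pi$, $\mu$ and $z$ be as in Lemma 2. We choose traversals whose net flows are $F$.

An arc $e$ inside an R-set is used $F_e$ times. Its interval and Lemma 2 give $F_e\ge0$, and $F_e\ge1$ if it is required. Its mean multiplicity is $X_e$.

An edge $e$ of $G$ is used $|F_e|$ times in the direction given by the sign of $F_e$. If $F_e=0$, it is used once in each direction. Its mean multiplicity is $\mu+2z=\max\{|f_e|,\pi,2-\pi\}$, which is at most $X_e$.

A cut connector is used once in each direction.

For a ring $C$, conditions (4) and (11) give

$$y(J)\ge|J|\,\mu+2(|J|-1)z\qquad\text{for all nonempty }J\subseteq C.$$

When $z>0$, this says that the positive parts of the numbers $1-(y_j-\mu)/(2z)$ sum to at most one. So there is a probability vector $\theta$ on $C$ with $\mu+2z(1-\theta_j)\le y_j$ for all $j$. When $z=0$, any $\theta$ has this property. If the ring has $F\ne0$, use each connector $|F|$ times in the direction of the flow. If $F=0$, omit one connector, chosen according to $\theta$, and use each of the others once in each direction.

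Now add bounded random numbers of round trips on the edges and connectors, raising their mean multiplicities to exactly $X_e$ and $y_j$. On a connector, both the mean total and the mean net flow now agree with $x$. Hence so does the mean in each direction. In particular, a direction containing no arc has mean zero and is never used. Assign each traversal of a connector to one of its arcs in that direction, with probabilities proportional to $x$.

Every outcome is balanced and contains all required links. It is connected, because all cut connectors are used and at most one connector is omitted from each ring. It is therefore a tour, and the mean tour is $X$. ♦

The theorem also classifies some of the facets of arbitrary graphs.

**Theorem 6** *Partition any $G$ into strongly connected blocks. Let $G'$ be obtained by shrinking the blocks, keeping parallel links and deleting loops, and suppose that $G'$ is a series-parallel R-cactus. Then every facet of MGRP$(G)$ induced by an inequality with zero coefficients inside the blocks is induced by one of (1), (2), (3) or (7).*

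**Proof:** The restrictions of the semitours of $G$ to the links of $G'$ are exactly the semitours of $G'$. So the inequality is valid for MGRP$(G')$. By Farkas' lemma, it is implied by a nonnegative combination of the inequalities in Theorem 5. Each of these is an inequality of the same kind for $G$. Those with positive multipliers are tight on the facet, and at least one of them is not tight on all of MGRP$(G)$. That one induces the facet. ♦

**Note:** The series-parallel hypothesis cannot be dropped from Theorem 5. Take $K_4$ with required edges $\{1,2\}$, $\{3,4\}$ and required arcs $(1,3),(3,2),(2,4),(4,1)$. It has one R-set, so (7) reduces to the R-odd cut inequalities. The vector with $1/2$ on the arcs and $0$ on the edges satisfies the whole system, and its entries sum to $2$.

In a semitour that vanishes on both edges, the values on consecutive arcs differ by one, and $x_{13}+x_{24}=x_{32}+x_{41}$. Two opposite arcs thus have odd values, and the entries sum to at least $4$. So the vector is not in MGRP$(G)$. Points of this kind are the subject of the Zigzag inequalities of Corberán, Plana & Sanchis (2006).

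## 6 Relationship with other Routing Problems

**Directed RPP:** Here $\epsilon=0$. CRS left open in general whether PB inequalities induce facets of this polyhedron. By Theorem 3, the lifted inequality of a full, non-exceptional configuration does so whenever $|\Delta|\le P_0-1$. Without crossing arcs, a full configuration with no standard path never gives a facet. One standard path is enough if $\Delta=0$.

**Asymmetric GTSP:** Here $B=0$. With standard paths only, we recover the path inequalities of Chopra & Rinaldi (1996). Theorem 3 also gives lifted facets with asymmetric coefficients, for every full configuration with $|\sum_i\tau_i|\le P_0-1$.

**Mixed CPP:** There is a single R-set. Theorem 5 then says that, on series-parallel graphs, the polyhedron is described by the trivial, balanced-set and odd-cut inequalities used by Nobert & Picard (1996). We regard this case as known from the work of Zaragoza Martínez (2005). The contribution of Theorem 5 is the treatment of several R-sets, where the hybrid inequalities are needed.

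## 7 Conclusions

The PB and PB$_{02}$ inequalities are the two extreme cases of a family in which each path has its own type. For full configurations without crossing arcs, condition (8) and one exception determine the facets in this family, and these facets lift to graphs with crossing arcs. On series-parallel R-cacti, the family and the basic inequalities give the whole polyhedron.

We have not proved that (8) is necessary for sequentially lifted inequalities, and we have no general formula for the lifted coefficients. The description of MGRP$(G)$ for series-parallel graphs that are not R-cacti is also left open.
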